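\RequirePackage{amsmath}
\documentclass[11pt]{llncs}

\usepackage{amssymb}
\usepackage{geometry}
\usepackage{tikz}
\usepackage[colorlinks=true, citecolor=blue]{hyperref}
\usepackage{thmtools}
\usepackage{thm-restate}

\title{Simpler Minimization of Total Weighted Completion Time
on a Fixed Number of Identical Machines}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}

\sloppy
\maketitle

\begin{abstract}
We revisit $Pm||\sum w_jC_j$, the problem of scheduling $n$ jobs with positive
integer processing times and weights on a fixed number $m\geq 2$ of identical
machines so as to minimize their total weighted completion time. Hermelin, Koana,
and Shabtay proved that it can be solved in
$\widetilde{O}(P^{m-1}+w_{\max}^{m+1}\cdot p_{\max}^{4m+1})$ time, where $P$ is the
total processing time, $p_{\max}$ is the largest processing time, and $w_{\max}$ is
the largest weight. We give a short and self-contained proof of this theorem, with
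the stronger bound $O(n+w_{\max}^{m}\cdot p_{\max}^{3m-1})$. The algorithm sets aside
identical jobs, $m$ at a time, and runs the unmodified dynamic program of Lawler and
Moore on the rest. Its correctness follows from one exchange of two blocks of equal
length.
\end{abstract}

\section{Introduction}
\label{sec:intro}

An unfinished order ties up space and capital for as long as it stays in a plant. If
job $j$ costs $w_j$ per unit of time until its completion at time $C_j$, then the
plant pays $\sum w_jC_j$ in total. On one machine, this sum is minimized by sorting
the jobs according to the Weighted Shortest Processing Time (WSPT) rule of
Smith~\cite{Smith}. On two machines, minimizing it is already NP-hard~\cite{BCS}.

An instance of $Pm||\sum w_jC_j$ is a set $J$ of $n$ jobs, where job $j$ has a
positive integer \emph{processing time} $p_j$ and a positive integer \emph{weight}
$w_j$. The number of machines $m\geq 2$ is a constant. A \emph{schedule} $\sigma$
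splits $J$ into $m$ sequences, one per machine. Each machine runs its sequence from
time~$0$, without preemption or idle time, and this determines the \emph{completion
time} $C_j$ of every job. We seek a schedule of minimum \emph{cost}
$f(\sigma)=\sum_j w_jC_j$. Throughout, $P=\sum_j p_j$, $p_{\max}=\max_j p_j$, and
$w_{\max}=\max_j w_j$.

The textbook algorithm for the problem is the $O(P^{m-1}\cdot n)$ time dynamic
program of Lawler and Moore~\cite{LM}. Hermelin, Koana, and Shabtay improved on it
for small processing times and weights.\footnote{The notation $\widetilde{O}(\cdot)$
hides logarithmic factors. As usual, an arithmetic operation on integers of
$O(\log(n\cdot w_{\max}\cdot p_{\max}))$ bits counts as one step.}

\begin{theorem}[\cite{HKS}]
\label{thm:HKS}
For every fixed $m\geq 2$, there is an algorithm for $Pm||\sum w_jC_j$ with running
time $\widetilde{O}(P^{m-1}+w_{\max}^{m+1}\cdot p_{\max}^{4m+1})$.
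\end{theorem}

Their proof rewrites the cost in terms of the deviations of the machine loads from
their average. It bounds these deviations using a greedy schedule and a lower bound
on the gaps between the ratios $w_j/p_j$. It then computes all load vectors for each
ratio by fast multivariate polynomial multiplication, and combines them in a dynamic
program over deviation vectors. We show that all of these steps can be avoided.

\subsection{Our results}

We prove Theorem~\ref{thm:HKS} in the following stronger form.

\begin{restatable}{theorem}{mainthm}
\label{thm:main}
For every fixed $m\geq 2$, there is a deterministic algorithm for $Pm||\sum w_jC_j$
with running time $O(n+w_{\max}^{m}\cdot p_{\max}^{3m-1})$.
\end{restatable}

\noindent Since $n\leq P\leq P^{m-1}$, this implies Theorem~\ref{thm:HKS} for every
$m\geq 2$. For $m=2$ the bound reads $O(n+w_{\max}^2\cdot p_{\max}^5)$. It therefore
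also implies the $\widetilde{O}(P+w_{\max}^2\cdot p_{\max}^5)$ bound for two
machines, which is proved separately in~\cite{HKS}.

Our approach is to keep the Lawler and Moore algorithm and shrink its input. Call
the pair $(p_j,w_j)$ the \emph{type} of job $j$. There are at most
$w_{\max}\cdot p_{\max}$ types, so a large instance has many jobs of the same type.
For such a type we prove the following.

\begin{restatable}{theorem}{structurethm}
\label{thm:structure}
If a $Pm||\sum w_jC_j$ instance has more than $2m\cdot p_{\max}$ jobs of type
$(p,w)$, then some optimal schedule has a job of type $(p,w)$ on every machine.
\end{restatable}

\noindent Adding one job of a given type to every machine raises the cost of all
WSPT schedules by the same amount. Hence we may set aside $m$ jobs of this type, and
repeat until no type has more than $2m\cdot p_{\max}$ jobs. On the remaining
instance, the Lawler and Moore algorithm is fast enough.

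\subsection{Related work}

The closest result to Theorem~\ref{thm:HKS} is due to Bringmann, Hermelin, Koana,
and Shabtay~\cite{BHKS}. Extending a swapping argument of Klein, Polak, and
Rohwedder~\cite{KPR}, they solve $Pm||\sum w_jC_j$ in
$O(\min\{p_{\max},w_{\max}\}^{2m-2}\cdot n)$ time. This gives a second proof of
Theorem~\ref{thm:HKS} for $m\geq 3$, because
$p_{\max}^{2m-2}\cdot n\leq n^2+p_{\max}^{4m-4}$. Their bound does not cover $m=2$:
when $P=O(n)$ and $p_{\max}=w_{\max}=n^{1/12}$ it is $O(n^{7/6})$, whereas
Theorem~\ref{thm:HKS} gives $\widetilde{O}(n)$.

The proof in~\cite{BHKS} shows that some optimal schedule is balanced on all
prefixes of the WSPT order at once. Like ours, it exchanges two sets of jobs of
equal total length. These sets need not be contiguous, so the exchange moves other
jobs as well, and a six-case analysis verifies that repairing one prefix keeps the
earlier ones balanced. Theorem~\ref{thm:structure} asks for much less than balance.
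As a result, we have no prefix loads to maintain, and we can exchange two contiguous
blocks while every other job stays in place.

Assigning identical jobs evenly to the machines in advance is a known idea for
makespan minimization. Mnich and Wiese~\cite{MW} proved a balancing lemma of this
kind with an exponential bound. Govzmann \emph{et al.} obtained one that leaves at
most $2p_{\max}$ jobs of each length per machine; see Jansen, Kahler, and
Zwanger~\cite[Lemma~2]{JKZ} for the statement and a proof.
Theorem~\ref{thm:structure} is an analogue of these lemmas for $\sum w_jC_j$, and we
find the blocks by the folklore pigeonhole argument on prefix sums. An exchange of
equal lengths never affects the makespan, but it does affect $\sum w_jC_j$. What we
add is the observation that the exchange can be made in two opposite directions in
time, one of which does not increase the cost. Finally, Knop and
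Kouteck\'y~\cite{KK} obtained kernels for total weighted completion time in more
general machine models, using the configuration LP and $N$-fold integer programming.

\section{Preliminaries}
\label{sec:prelim}

The \emph{efficiency} of job $j$ is $w_j/p_j$. We number the jobs $1,\ldots,n$ by
non-increasing efficiency, breaking ties by processing time, so that jobs of the
same type receive consecutive numbers. A schedule for $J$, or for a subset of $J$,
is a \emph{WSPT schedule} if each machine runs its jobs in this order. Such a
schedule is determined by the assignment of jobs to machines, and each of its
machines runs jobs of the same type back to back. We use Smith's rule in the
following standard form.

\begin{lemma}[Smith's rule~\cite{Smith}]
\label{lem:smith}
Every schedule $\sigma$ satisfies
$$
f(\sigma)\;\geq\;\sum_{j} p_jw_j+\sum_{\{i,j\}}\min\{p_iw_j,\,p_jw_i\},
$$
where the second sum is over all pairs of distinct jobs that share a machine in
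$\sigma$. Equality holds for WSPT schedules. In particular, sorting each machine
into WSPT order never increases the cost.
\end{lemma}

\begin{proof}
The term $w_jC_j$ equals $p_jw_j$, plus $p_iw_j$ for each job $i$ that precedes $j$
on its machine. This gives the inequality. In a WSPT schedule, every such $i$
satisfies $w_i/p_i\geq w_j/p_j$, that is, $p_iw_j\leq p_jw_i$. \qed
\end{proof}

\section{Structure of Optimal Schedules}
\label{sec:structure}

This section contains the exchange argument, which is illustrated in
Figure~\ref{fig:exchange}.

\structurethm*

\begin{figure}[ht]
\centering
\begin{tikzpicture}[x=0.68cm,y=0.6cm]
\node at (-0.8,2.5) {$A$};
\node at (-0.8,0.5) {$B$};
\fill[black!12] (1,2) rectangle (15,3);
\fill[black!40] (4,0) rectangle (10,1);
\draw (0,2) rectangle (16,3);
\draw (0,0) rectangle (16,1);
\foreach \x in {1,3,5,7,9,11,13,15} {\draw (\x,2) -- (\x,3);}
\foreach \x in {3,4,7,10,11,14} {\draw (\x,0) -- (\x,1);}
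\draw[dashed] (1,0) -- (1,2);
\draw[dashed] (13,0) -- (13,2);
\node[anchor=base] at (1,-0.7) {$s$};
\node[anchor=base] at (4,-0.7) {$a$};
\node[anchor=base] at (10,-0.7) {$b$};
\node[anchor=base] at (13,-0.7) {$t$};
\end{tikzpicture}
\caption{The light jobs have type $(p,w)$. The dark block $X$ is as long as $q=3$ of
them. It is exchanged with either the first three or the last three light jobs in
$[s,t]$.}
\label{fig:exchange}
\end{figure}

\begin{proof}
Call the jobs of type $(p,w)$ \emph{copies}. Choose an optimal schedule $\sigma$ in
which as many machines as possible have a copy. By Lemma~\ref{lem:smith}, we may
take $\sigma$ to be a WSPT schedule. Suppose that some machine $B$ has no copy.

Some machine $A$ has more than $2p_{\max}$ copies, and it runs them back to back.
Let $s$ be the starting time of the first one, and let $t=s+2p\cdot p_{\max}$. Then
$2p_{\max}$ copies fill the interval $[s,t]$ on $A$, and one more copy starts at
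time $t$. Machine $B$ is busy throughout $[0,t]$. Otherwise, moving the copy that
starts at $t$ to the end of $B$ would complete it earlier and delay no job.

Split $(s,t]$ into $2p$ half-open intervals of length $p_{\max}$. Since no job is
longer than $p_{\max}$, machine $B$ completes a job in each of them. Two of these
$2p$ completion times, say $a<b$, are congruent modulo $p$. Thus
$$
s<a<b\leq t \qquad\text{and}\qquad b-a=qp
$$
for an integer $q$ with $1\leq q\leq 2p_{\max}$. Let $X$ be the block of jobs that
fills $[a,b]$ on $B$, and let $W$ be its total weight.

Now exchange $X$, keeping its internal order, with either the first $q$ or the last
$q$ copies that $A$ runs in $[s,t]$. The two blocks have the same length, so no
other job moves. The jobs of $X$ are shifted in time by $s-a$ in the first case and
by $t-b$ in the second, and the $q$ copies are shifted by the opposite amount. The
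cost therefore changes by
$$
(s-a)(W-qw) \qquad\text{or}\qquad (t-b)(W-qw),
$$
respectively. As $s-a<0\leq t-b$, one of these two numbers is at most zero, and the
corresponding exchange yields an optimal schedule. In this schedule $B$ has a copy,
$A$ still has the copy that starts at $t$, and all other machines are unchanged.
This contradicts the choice of $\sigma$. \qed
\end{proof}

\section{Dynamic Programming Algorithm}
\label{sec:algorithm}

We now turn Theorem~\ref{thm:structure} into a reduction rule, recall the Lawler and
Moore algorithm, and combine the two.

\mainthm*

\subsection{Removing identical jobs}

Suppose that $J$ has more than $2m\cdot p_{\max}$ jobs of type $(p,w)$. Pick $m$ of
them, $j_1,\ldots,j_m$, and let $J'=J\setminus\{j_1,\ldots,j_m\}$. For a WSPT
schedule $\sigma$ for $J'$, let $\sigma^+$ be the WSPT schedule for $J$ obtained by
inserting $j_\ell$ into machine $\ell$, for each $\ell\in\{1,\ldots,m\}$.

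\begin{lemma}
\label{lem:reduction}
If $\sigma$ is an optimal WSPT schedule for $J'$, then $\sigma^+$ is optimal
for~$J$.
\end{lemma}

\begin{proof}
Let $\tau$ be any WSPT schedule for $J'$. In $\tau^+$, each job of $J'$ shares its
machine with exactly one inserted job, and no two inserted jobs share a machine. By
Lemma~\ref{lem:smith},
$$
f(\tau^+)-f(\tau)\;=\;m\cdot pw+\sum_{j\in J'}\min\{pw_j,\,p_jw\},
$$
which does not depend on $\tau$. Hence $f(\sigma^+)\leq f(\tau^+)$ for every $\tau$.

By Theorem~\ref{thm:structure}, some optimal schedule for $J$ has a job of type
$(p,w)$ on every machine. Jobs of one type are interchangeable, so we may assume
that it has $j_\ell$ on machine $\ell$ for each $\ell$. Sorting it into WSPT order
gives an optimal schedule of the form $\tau^+$, and so $\sigma^+$ is optimal as
well. \qed
\end{proof}

\subsection{Dynamic program}

We include the proof of the following classical lemma for completeness.

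\begin{lemma}[\cite{LM}]
\label{lem:LM}
For fixed $m\geq 2$, given $n$ jobs in WSPT order with total processing time $P$, an
optimal WSPT schedule can be computed in $O(P^{m-1}\cdot n)$ time.
\end{lemma}

\begin{proof}
Let $x$ be a vector of $m$ non-negative integers that sum to $p_1+\cdots+p_j$.
Define $T_j[x]$ as the minimum cost of a WSPT schedule for $\{1,\ldots,j\}$ in which
each machine $\ell$ has total processing time $x_\ell$, where
$\min\emptyset=\infty$. Job $j$ is last on its machine in any such schedule. Thus
$T_0[0]=0$ and
$$
T_j[x]=\min_{\ell\,:\,x_\ell\geq p_j}\big\{T_{j-1}[x-p_ju_\ell]+w_jx_\ell\big\},
$$
where $u_\ell$ is the $\ell$th unit vector. Since $x$ is determined by its first
$m-1$ coordinates, each table has at most $(P+1)^{m-1}$ entries, and each entry
takes constant time. By Lemma~\ref{lem:smith}, the smallest entry of $T_n$ is the
optimal cost. Tracing the recurrence back from this entry gives the schedule. \qed
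\end{proof}

The complete algorithm is as follows.
\begin{enumerate}
\item Group the jobs by type, and sort the types into WSPT order.
\item While some type has more than $2m\cdot p_{\max}$ jobs, set aside a batch of
$m$ of them.
\item Solve the remaining instance using Lemma~\ref{lem:LM}.
\item Give each machine one job from every batch, and output the resulting WSPT
schedule.
\end{enumerate}
No type disappears in Step~2, so all intermediate instances have the same
$p_{\max}$. Applying Lemma~\ref{lem:reduction} to the batches in reverse order shows
that the output is optimal.

\subsection{Time complexity}

Let $d=w_{\max}\cdot p_{\max}$ be the number of possible types. With one bucket per
type, Step~1 takes $O(n+d\log d)$ time. Steps~2 and~4 each take one pass over the
sorted jobs. The instance in Step~3 has at most $2md\cdot p_{\max}$ jobs, whose
total processing time is at most $2md\cdot p_{\max}^2$. By Lemma~\ref{lem:LM}, it is
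solved in time
$$
O\big((d\cdot p_{\max}^2)^{m-1}\cdot d\cdot p_{\max}\big)
=O\big(d^{m}\cdot p_{\max}^{2m-1}\big)
=O\big(w_{\max}^{m}\cdot p_{\max}^{3m-1}\big).
$$
As $m\geq 2$, this term dominates $d\log d$. The total running time is therefore
$O(n+w_{\max}^{m}\cdot p_{\max}^{3m-1})$, which proves Theorem~\ref{thm:main}, and
with it Theorem~\ref{thm:HKS}.

\section{Discussion}
\label{sec:discussion}

We have shown that, for fixed $m$, one exchange argument reduces $Pm||\sum w_jC_j$
to an instance with $O(w_{\max}\cdot p_{\max}^2)$ jobs, and that this suffices for
both running times in~\cite{HKS}. The bound of~\cite{HKS} on the load deviations of
optimal schedules is neither used nor reproved here.

We chose the Lawler and Moore algorithm for Step~3 to keep the proof
self-contained, but any exact algorithm can take its place. For example, the
$O(p_{\max}^{2m-2}\cdot n)$ time algorithm of~\cite{BHKS} gives a total running time
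of $\widetilde{O}(n+w_{\max}\cdot p_{\max}^{2m})$. The factor $w_{\max}$ in this
bound comes only from counting types. It would be interesting to know whether it can
be removed, giving $\widetilde{O}(n+p_{\max}^{O(m)})$ time for arbitrary weights.

\end{document}
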